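# When are Google data useful to any method? The worst-case price of preselection in Gaussian nowcasting models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrara and Simoni nowcast GDP by screening Google series one at a time and applying Ridge regression to those retained. We ask how much better any other method could do. The model is linear, the observations are independent and Gaussian, and the $N$ alternative series explain a share at most $r<1$ of the variance left by the official ones. We compare the best of all methods, given $T$ observations, with the best rule that sees only the marginal covariances between the target and each series, given $n\asymp T$ observations. Away from jumps of the optimal learning curve, their normalized forecast errors $a_1$ and $a_2$ asymptotically satisfy
$$n(a_2-a_1)\le T\log(a_2/a_1).$$
This holds uniformly in $N$, in the known covariance matrix and in the prior on the coefficients. Every pair in $[1-r,1]^2$ that satisfies it occurs. Hence marginal covariances secure a positive share of the optimal gain once $n/T>-\log(1-r)/r$, and all of it once $n/T\ge1/(1-r)$. We find the exact worst-case share in between. Ridge after Model Selection secures the same share without knowing the covariance or the prior, provided that $\log N\ll T\ll N$, the correlation matrix has bounded spectrum, and the coefficients have random positions and signs. No sparsity is assumed.

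## 1 Introduction

Forecasters who use search queries or other alternative data have many more series than quarters. A common response is to test each series separately and fit a shrinkage estimator to those that pass. Ferrara and Simoni (2020) do this with Google Search Data (GSD). Their *Ridge after Model Selection* keeps the series with large t-statistics given the official variables, then applies Ridge regression tuned by Generalized Cross Validation (GCV). They prove sure screening under a minimum-signal condition, bounds on the out-of-sample (OOS) error, and optimality of GCV.

Two questions remain. (A) When this procedure finds no gain, are the data useless, or could a better method exploit them? (B) When it finds a gain, what share of the attainable gain is that? Error bounds for one estimator answer neither question. Marginal statistics discard all sample correlations among the predictors, so the loss could conceivably grow with the dimension or depend on hidden structure in the coefficients.

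We answer both questions asymptotically for linear models with independent Gaussian observations and population partial $R^2$ at most $r<1$. There are three contributions.

First, we compare the best of all methods with the best rule based on marginal covariances. Both know the covariance matrix and the prior, which are arbitrary, as is the dimension. Away from jumps of the learning curve, the former with $T$ observations can beat the latter with $n$ observations only if $T/n$ is at least the *logarithmic mean* of their two forecast errors. It can lose only if $T/n$ is at most that mean. No other restriction holds on $[1-r,1]^2$ (Theorems 3.1 and 3.2).

Second, we obtain the exact worst-case share of the optimal expected gain that marginal covariances secure, with no exception for jumps (Corollary 3.1). If $r=0.3$, a sample 19% longer secures a positive share, and one 43% longer secures the whole gain.

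Third, Ridge after Model Selection, with an explicit threshold and GCV, secures this same share (Theorem 3.3). Here we assume $\log N\ll T\ll N$, a bounded spectrum, and coefficients of arbitrary magnitudes with random positions and signs.

Targeted preselection goes back to Bai and Ng (2008), Fan and Lv (2008) and Barut, Fan and Verhasselt (2016). Genovese, Jin and Wasserman (2009) and Roy, Tewari and Zhu (2022) compare marginal screening with the Lasso and with best subset selection for recovering a sparse support. Optimal errors have been computed for particular priors. Reeves and Pfister (2019) and Barbier et al. (2019) treat independent coefficients with $N\asymp T$. Reeves, Xu and Zadik (2019), Luneau, Barbier and Macris (2020) and Truong (2021) treat sparse coefficients.

The closest earlier results concern independent predictors and equal nonzero coefficients. There the ratio $-\log(1-r)/r$ already appears if one compares the threshold of Reeves, Xu and Zadik (2019) with the rate of the constant-power thresholding decoder of Joseph and Barron (2014). We show that this case is the worst among all covariance matrices and priors, and we determine the entire trade-off. To our knowledge, no such uniform comparison has been published.

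The proof uses two established ideas. From Reeves and Pfister (2019) we take the control of information increments through the posterior covariance. From Mourrat (2021) and Chen, Mourrat and Xia (2022) we take the view of a limiting log-likelihood as the solution of a Hamilton–Jacobi equation. The versions needed here are proved in full.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The nowcasting equation

Fix a week of the quarter, and hence an information set. Let $Y_t$ be the target, $o_t$ the official variables and $x_t\in\mathbb R^N$ the GSD. Let $y_t$ and $u_t$ be the residuals of the population regressions of $Y_t$ and $x_t$ on $(1,o_t)$. The nowcasting equation is
$$y_t=\beta^\top u_t+\varepsilon_t,\qquad \mathbf E[\varepsilon_t\mid u_t,\beta]=0. \tag{2.1}$$

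**Assumption 1.** *(i) Given $\beta$, the vectors $(Y_t,o_t,x_t)$ are i.i.d. Gaussian. The vector $o_t$ has fixed dimension $d$ and a nonsingular covariance matrix. Its law and the two regressions on $(1,o_t)$ do not depend on $\beta$. (ii) Given $\beta$, $\operatorname{Var}(y_t)=1$ and $\operatorname{Var}(u_t)=\Sigma$, where $\Sigma$ is nonrandom and positive definite. (iii) $\beta$ is drawn from a prior $\pi$ under which $\beta^\top\Sigma\beta\le r$, for a fixed $r\in(0,1)$.*

Thus $\beta^\top\Sigma\beta$ is the partial $R^2$ of the GSD given the official variables. We call $(N,\Sigma,\pi)$ a *problem*. The matrix $\Sigma$ may contain strong factors. The prior may be sparse, dense, grouped, or any mixture of these.

The *error* of a nowcast is its mean squared error on a new observation, conditional on $\beta$ and the training sample. The best nowcast from official variables alone has error 1. The *gain* is one minus the error, that is, the OOS partial $R^2$.

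### 2.2 Two benchmarks

Both benchmarks know $\Sigma$, $\pi$ and the regressions on $(1,o_t)$. Each adds $\hat\beta^\top u$ to the official nowcast.

The *best method* takes $\hat\beta=\mathbf E[\beta\mid (y_t,u_t)_{t\le T}]$. It maximizes the expected gain among all nowcasts, linear or not, at any computational cost. We write $M_T^{\rm all}$ for its error and $G(T):=\mathbf E[1-M_T^{\rm all}]$. The learning curve $G$ is nondecreasing and takes values in $[0,r]$.

A *marginal rule* sees a sample of size $n$ only through
$$\sum_{t\le n}u_ty_t\quad\text{and}\quad\sum_{t\le n}y_t^2. \tag{2.2}$$
The best marginal rule uses the posterior mean given (2.2). We write $M_n^{\rm mar}$ for its error and $G^{\rm mar}(n):=\mathbf E[1-M_n^{\rm mar}]$. When the two errors appear together, they come from samples that are independent given $\beta$.

### 2.3 Ridge after Model Selection

This procedure uses only the raw sample $(Y_t,o_t,x_t)_{t\le n}$, with $n<N$.

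*Step 1.* Let $t_j$ be the t-statistic of $x_{t,j}$ in the regression of $Y_t$ on $(1,o_t,x_{t,j})$. Keep $\hat S=\{j:|t_j|>\lambda\}$, where we set
$$\lambda^2=2(1+\delta_n)\log(N/n),\qquad \delta_n=\{\log(N/n)\}^{-1/5}+(n^{-1}\log N)^{1/3}. \tag{2.3}$$

*Step 2.* Fit a Ridge regression of $Y_t$ on $(1,o_t,x_{t,\hat S})$ with penalty $\alpha$ and hat matrix $P_\alpha$. Over a finite grid containing 0, choose $\alpha$ to minimize $\mathrm{GCV}(\alpha)$, the in-sample mean squared error divided by $(1-\operatorname{tr}P_\alpha/n)^2$.

We write $M_n^{\rm R}$ for the resulting error.

## 3 Theoretical Properties

### 3.1 A logarithmic-mean inequality

**Theorem 3.1.** *Fix $r\in(0,1)$ and $A>1$. There is a constant $K=K(r,A)$, and for every $\epsilon>0$ a number $T_0=T_0(\epsilon,r,A)$, with the following property. For every problem satisfying Assumption 1, every $T\ge T_0$ and every $n\in[T/A,AT]$,*
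$$\mathbf E\left[\frac nT\big(M_n^{\rm mar}-M_T^{\rm all}\big)-\log\frac{M_n^{\rm mar}}{M_T^{\rm all}}\right]_+\le\epsilon+K\sqrt{G(\lceil(1+\epsilon)T\rceil)-G(T)}. \tag{3.1}$$

The last term matters only where the learning curve rises abruptly. By telescoping, the quantity under the root averages at most $2\epsilon+1/T_1$ over $T_1\le T\le2T_1$, in every problem.

Let $\Lambda(a_1,a_2):=(a_2-a_1)/\log(a_2/a_1)$ be the logarithmic mean, with $\Lambda(a,a):=a$. It is strictly increasing in each argument. If the two errors are $a_1$ and $a_2$, the positive part in (3.1) vanishes exactly when
$$(a_2-a_1)\,\{T/n-\Lambda(a_1,a_2)\}\ge0.$$
The next theorem shows that all such pairs in $[1-r,1]^2$ occur.

**Theorem 3.2.** *Let $c>0$ and $a_1,a_2\in[1-r,1]$ satisfy $c(a_2-a_1)\le\log(a_2/a_1)$. There is a sequence of problems satisfying Assumption 1, with $\Sigma=I$ and $N=T^2$, along which $M_T^{\rm all}\to a_1$ and $M_{\lfloor cT\rfloor}^{\rm mar}\to a_2$ in probability.*

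### 3.2 The worst-case share of the optimal gain

Put $\kappa(r):=-\log(1-r)/r$. Define $\theta(c,r):=0$ for $c\le\kappa(r)$ and $\theta(c,r):=1$ for $c\ge1/(1-r)$. In between, let $\theta(c,r)$ be the unique $\theta\in(0,1)$ such that
$$c\,\Lambda(1-r,\,1-\theta r)=1. \tag{3.2}$$
The function $\theta$ is continuous and nondecreasing in $c$.

**Corollary 3.1.** *Let $T\to\infty$ and $n/T\to c\in(0,\infty)$. Uniformly over problems satisfying Assumption 1,*
$$G^{\rm mar}(n)\ge\theta(c,r)\,G(T)-o(1).$$
*For every $c$ and $r$, the constant $\theta(c,r)$ is the largest possible.*

Uniformity in $\pi$ gives a version without priors. Let $\Theta$ be any subset of $\{\beta:\beta^\top\Sigma\beta\le r\}$. The experiment (2.2) is dominated, the estimate can be restricted to a compact ellipsoid, and the loss is bounded, continuous and convex. By the minimax theorem (Le Cam, 1986, Chapter 2), the best worst-case expected gain of a marginal rule on $\Theta$ equals the infimum of $G^{\rm mar}(n)$ over priors on $\Theta$. So if any method guarantees expected gain $g$ throughout $\Theta$ with $T$ observations, some marginal rule guarantees $\theta(c,r)g-o(1)$ with $n$ observations.

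### 3.3 Out-of-sample gain of Ridge after Model Selection

The best marginal rule depends on $\Sigma$ and $\pi$. We now consider a forecaster who knows neither, and who has no advance information about which series matter or with what sign.

**Assumption 2.** *As $T\to\infty$: (i) $N/T\to\infty$ and $\log N=o(T)$. (ii) $\Sigma$ has unit diagonal, and its largest eigenvalue is at most a constant $K_0$. (iii) $\pi$ is the law of a uniformly random signed permutation of a vector $\beta^\circ$ with $\|\beta^\circ\|^2\le r$, conditioned on the event $\{\beta^\top\Sigma\beta\le r\}$, whose probability tends to one.*

The last requirement is automatic if $\Sigma=I$. By (A.10) below, it also holds if $\limsup\|\beta^\circ\|^2<r$. The vector $\beta^\circ$ is otherwise arbitrary and may change with $T$. Define
$$L:=\log(N/T),\qquad V(s):=\sum_{j=1}^N(\beta_j^\circ)^2\,\mathbb 1\{s(\beta_j^\circ)^2>2L\}.$$

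**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $n/T\to c\in(0,\infty)$. For every $\epsilon\in(0,1)$:*

*(i) $V((1-\epsilon)n)-o_p(1)\le1-M_n^{\rm mar}\le V((1+\epsilon)n)+o_p(1)$.*

*(ii) $1-M_n^{\rm R}\ge V((1-\epsilon)n)-o_p(1)$.*

*(iii) $1-M_n^{\rm R}\ge\theta(c,r)\,G(T)-o_p(1)$, and no larger constant is valid under these assumptions.*

By (i) and (ii), Ridge after Model Selection matches the best marginal rule after an arbitrarily small proportional increase in the sample size. Part (iii) answers question (B), against a competitor who knows $\Sigma$ and $\beta^\circ$ and has unlimited computing power.

The theorem also answers question (A) under these assumptions. If $\liminf V(cT)>0$ for some $c<1$, the procedure obtains a nonvanishing gain from $T$ observations. If $V(cT)\to0$ for some $c>\kappa(r)$, then (i) and Corollary 3.1 give $G(T)\to0$, so no method does.

## 4 Numerical illustration

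The table gives the asymptotic ratio $n/T$ required in the worst case. It is computed from (3.2).

| Bound $r$ on the partial $R^2$ | Threshold for a positive share | Half of the optimal gain | All of the optimal gain |
|---|---|---|---|
| 0.1 | 1.054 | 1.081 | 1.111 |
| 0.3 | 1.189 | 1.294 | 1.429 |
| 0.5 | 1.386 | 1.622 | 2.000 |
| 0.8 | 2.012 | 2.747 | 5.000 |

Joint modelling can save a large fraction of the sample only if the alternative data explain much of the variance left by the official variables.

## 5 Conclusions

In Gaussian linear nowcasting models with known predictor covariance, using only marginal covariances costs at most a constant factor in the sample size. We have determined the worst-case trade-off exactly. It depends on the partial $R^2$, and not on the dimension, the correlations or the structure of the coefficients. Under Assumption 2, the two-step procedure of Ferrara and Simoni attains it with a threshold close to $\sqrt{2\log(N/n)}$.

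The results are asymptotic and come without a rate. They do not cover serial dependence, non-Gaussian predictors, or a change of distribution at the nowcast date, as may occur in a recession.

## A Appendix

The letter $K$ denotes constants that depend only on $r$ and $A$. In Sections A.4 and A.6 they may also depend on $K_0$ and on the bounds for $s/T$ and $n/T$. Matrix norms are Frobenius norms. Put
$$H(q):=-\tfrac12\log(1-q).$$

### A.1 Posterior estimates

Let $w_t=\Sigma^{-1/2}u_t$ and $b=\Sigma^{1/2}\beta$, and regard $\pi$ as the law of $b$. Then $\|b\|^2\le r$ and $\mathbf E[w_ty_t\mid b]=b$. An estimate $m$ of $b$ with $\|m\|^2\le r$ has error
$$1-\|b\|^2+\|b-m\|^2=1-\|m\|^2-2m\cdot(b-m)\in[1-r,4]. \tag{A.1}$$
This expression is 4-Lipschitz in $m$.

Introduce $Z_s=sb+W_s$, where $W$ is an independent standard Brownian motion in $\mathbb R^N$. Let $\mathcal F_{t,s}$ be generated by $(w_i,y_i)_{i\le t}$ and $(Z_v)_{v\le s}$. Write $m(t,s)$ and $C(t,s)$ for the posterior mean and covariance of $b$ given $\mathcal F_{t,s}$, and put $q(t,s)=\|m(t,s)\|^2$. Then $\|C\|\le\operatorname{tr}C\le1$ and $G(t)=\mathbf E\,q(t,0)$.

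**Lemma A.1.** *For all $t$ and $s$,*
$$\sum_{i\ge0}\mathbf E\|C(i,s)\|^2\le3,\qquad \mathbf E\|C(t,s)\|^2\le2s^{-1/2},\qquad \mathbf E|m\cdot(b-m)|\le(\mathbf E\|C\|^2)^{1/4}. \tag{A.2}$$
*If $t\le t'$ and $s\le s'$, then*
$$\mathbf E[q(t,s)-q(t',s')]_+\le3s^{-1/8}. \tag{A.3}$$

*Proof.* At the point $(i,s)$, put $v=w_{i+1}y_{i+1}-m$. Then $\mathbf E[v\mid b,\mathcal F_{i,s}]=b-m$. Since $\mathbf E[y^2ww^\top\mid b]=I+2bb^\top$, we also have $\mathbf E[vv^\top\mid\mathcal F_{i,s}]\preceq3I$. The estimator $m+Cv/3$ is $\mathcal F_{i+1,s}$-measurable, so
$$\mathbf E\operatorname{tr}C(i+1,s)\le\mathbf E\|b-m-Cv/3\|^2\le\mathbf E\operatorname{tr}C(i,s)-\tfrac13\mathbf E\|C(i,s)\|^2.$$
Summing over $i$ gives the first bound.

The posterior depends on the path of $Z$ only through $Z_s$, and the Jacobian of $m$ with respect to $Z_s$ is $C$. Hence $F=-\|b-m\|^2/2$ has gradient $C(b-m)$ in $Z_s$, and $|F|\le2$. Gaussian integration by parts in $W_s$ gives
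$$2\sqrt s\ge\mathbf E[(b\cdot W_s)F]=s\,\mathbf E[b^\top C(b-m)]=s\,\mathbf E\|C\|^2.$$
This is the second bound. The third follows from $\mathbf E(m\cdot(b-m))^2=\mathbf E\,m^\top Cm\le\mathbf E\|C\|$.

For (A.3), let $m=m(t,s)$ and $m'=m(t',s')$. Then $\|m'\|^2-\|m\|^2\ge2m\cdot(m'-m)$. Conditional Jensen gives $\mathbf E|m\cdot(m'-m)|\le\mathbf E|m\cdot(b-m)|$, and (A.2) applies. ∎

Let $R_b$ be the density of $(w,y)$ given $b$ with respect to $\mathcal N(0,I_{N+1})$. Let $\mathbf E_0$ denote expectation under the latter law. Mehler's formula gives $R_b=\sum_{k\ge0}\|b\|^kh_k(b\cdot w/\|b\|)h_k(y)$, where the $h_k$ are the orthonormal Hermite polynomials. This and the formula for Gaussian relative entropy yield
$$\mathbf E_0[R_{b_1}R_{b_2}]=(1-b_1\cdot b_2)^{-1},\qquad \mathbf E_0[R_b\log R_b]=H(\|b\|^2). \tag{A.4}$$
The first identity also appears in Reeves, Xu and Zadik (2019). Define the log marginal likelihood
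$$\ell(t,s):=\log\int\prod_{i\le t}R_{\tilde b}(w_i,y_i)\,\exp\{\tilde b\cdot Z_s-s\|\tilde b\|^2/2\}\,\pi(d\tilde b).$$

**Lemma A.2.** *For $t\le t'$ and $s\le s'$,*
$$\mathbf E\Big|\ell(t',s)-\ell(t,s)-\sum_{i=t}^{t'-1}H(q(i,s))\Big|\le K(t'-t)^{15/16}, \tag{A.5}$$
$$\mathbf E\Big|\ell(t,s')-\ell(t,s)-\tfrac12\int_s^{s'}q(t,v)\,dv\Big|\le(s'-s)^{1/2}. \tag{A.6}$$
*Now let $t,t',s,s'$ be $O(T)$, in either order, with $s\to\infty$. Along any sequence of problems,*
$$\begin{aligned}\ell(t',s)&\ge\ell(t,s)+(t'-t)H(q(t,s))-o_p(T),\\ \ell(t,s')&\ge\ell(t,s)+(s'-s)q(t,s)/2-o_p(T).\end{aligned} \tag{A.7}$$

*Proof.* Let $\mu$ be the posterior at $(i,s)$, and put $R_\mu=\int R_b\,d\mu$. Given $\mathcal F_{i,s}$, the next observation has density $R_\mu$, and $\ell(i+1,s)-\ell(i,s)$ is $\log R_\mu$ evaluated at that observation. This increment has conditional mean $\mathbf E_0[R_\mu\log R_\mu]$. Its conditional second moment is at most $1+1/(1-r)$, by (A.4) and $x\log^2x\le1+x^2$.

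Draw $b_1,b_2$ independently from $\mu$. By (A.4),
$$\mathbf E_0(R_\mu-R_m)^2=\mathbf E_\mu\Big[\frac1{1-b_1\cdot b_2}-\frac2{1-b_1\cdot m}+\frac1{1-\|m\|^2}\Big]\le K\|C\|^{1/2}.$$
Here we used that $1/(1-x)$ is Lipschitz on $[-r,r]$, together with
$$\mathbf E_\mu|m\cdot(b_1-m)|\le\|C\|^{1/2},\qquad \mathbf E_\mu|(b_1-m)\cdot(b_2-m)|\le\|C\|.$$
Integrating $|1+\log x|\le x^{-1/2}+x$ shows that, for $x,z\ge0$,
$$|x\log x-z\log z|\le2|x-z|^{1/2}+|x-z|(x+z)/2.$$
Hölder's inequality and (A.4) therefore give
$$|\mathbf E_0[R_\mu\log R_\mu]-H(\|m\|^2)|\le K\|C\|^{1/8}.$$
By Hölder's inequality and (A.2), these errors sum to at most $K(t'-t)^{15/16}$ in expectation. The martingale part contributes at most $K(t'-t)^{1/2}$. This proves (A.5).

For fixed $t$, Itô's formula gives $d\ell=m\cdot dZ-\frac12q\,ds$. The innovation $B_s=Z_s-\int_0^sm(t,v)\,dv$ is a Brownian motion in the filtration $(\mathcal F_{t,s})_s$ (Kailath, 1969). Thus $d\ell=\frac12q\,ds+m\cdot dB$, and the Itô isometry gives (A.6).

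Finally, in (A.5) and (A.6), use (A.3) to compare each $q(i,s)$ or $q(t,v)$ with $q(t,s)$. The one-sided errors have total expectation $O(Ts^{-1/8}+T^{7/8})=o(T)$. This proves (A.7). ∎

**Lemma A.3.** *Let $\tau\sim\chi_n^2$ be independent of all the variables above. There is a density $D\le(1-r)^{-1/2}$ such that, under $\mathbf P^D:=D\cdot\mathbf P$, the vector $(b,(w_i,y_i)_{i\le T},Z_\tau,\tau)$ has the joint law of $b$, the first sample, and the whitened statistics (2.2) of the second sample. Under this identification, as $n\to\infty$ and uniformly over problems,*
$$\mathbf E^D|M_n^{\rm mar}-1+q(0,\tau)|\to0.$$

*Proof.* In the second sample, $\tau=\sum y_t^2$ is $\chi_n^2$ and independent of $b$. Given $(b,\tau)$, the sum $\sum w_ty_t$ has law $\mathcal N(\tau b,\tau(I-bb^\top))$, while $Z_\tau$ has law $\mathcal N(\tau b,\tau I)$. The ratio of the two densities is
$$D=(1-\|b\|^2)^{-1/2}\exp\Big\{-\frac{(b\cdot(Z_\tau-\tau b))^2}{2\tau(1-\|b\|^2)}\Big\}.$$
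This proves the first claim.

Let $\mu$ be the $\mathbf P$-posterior given $(Z_\tau,\tau)$, with mean $m=m(0,\tau)$ and covariance $C$. The $\mathbf P^D$-posterior mean $\hat m$ satisfies $\hat m-m=\mathbf E_\mu[D(b-m)]/\mathbf E_\mu D$. Cauchy–Schwarz in each direction gives $\|\mathbf E_\mu[D(b-m)]\|^2\le\|C\|\,\mathbf E_\mu D^2$. Therefore
$$\mathbf E^D\|\hat m-m\|^2\le\mathbf E\Big[\|C\|\frac{\mathbf E_\mu D^2}{\mathbf E_\mu D}\Big]\le(1-r)^{-1/2}\,\mathbf E\|C(0,\tau)\|.$$
By (A.2) and $\|C\|\le1$, this tends to zero, as does $\mathbf E^D|m\cdot(b-m)|$. Now apply (A.1). ∎

### A.2 A deterministic lemma

The next proof passes through the formula of Hopf (1965). It is related to the convex selection principle of Chen, Mourrat and Xia (2022), but it assumes convexity only in each variable separately.

**Lemma A.4.** *Let $f:[0,\infty)^2\to\mathbb R$ be Lipschitz. Suppose that at each $(t,s)$ there is $p\in[0,r]$ such that, for all $t',s'\ge0$,*
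$$f(t',s)\ge f(t,s)+(t'-t)H(p),\qquad f(t,s')\ge f(t,s)+(s'-s)p/2. \tag{A.8}$$
*Let $c,t_0>0$, and let $q\in[0,r]$ be such that $q/2$ is a subgradient of $f(0,\cdot)$ at $c$. Then there is $g\in[0,r]$ such that $H(g)$ is a subgradient of $f(\cdot,0)$ at $t_0$ and*
$$c(g-q)/2\le t_0\{H(g)-H(q)\}.$$

*Proof.* Let $\mathcal A$ be the set of $(a,p)\in\mathbb R\times[0,r]$ such that $a+sp/2\le f(0,s)$ for all $s\ge0$. Put
$$U_{a,p}(t,s)=a+sp/2+tH(p),\qquad U=\sup_{(a,p)\in\mathcal A}U_{a,p}.$$

*Step 1: $f\ge U$.* Fix $(a,p)\in\mathcal A$ and put $v=2H'(p)$. At almost every point, $f$ is differentiable, and (A.8) gives $\nabla f=(H(\tilde p),\tilde p/2)$ for some $\tilde p$. Since $H$ is convex,
$$(\partial_t-v\partial_s)(f-U_{a,p})=H(\tilde p)-H(p)-H'(p)(\tilde p-p)\ge0.$$
Integrate along almost every line with direction $(1,-v)$, then use continuity. This gives $(f-U_{a,p})(t,s)\ge(f-U_{a,p})(0,s+vt)\ge0$.

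*Step 2: $f\le U$.* Fix $\eta,t_1>0$. The function $f(0,\cdot)$ is convex with slopes in $[0,r/2]$. Hence there are finitely many $(a_i,p_i)\in\mathcal A$ such that
$$f(0,s)\le\max_i(a_i+sp_i/2)+\eta(1+s)\quad\text{for all }s\ge0.$$
To see this, take one tangent whose slope is within $\eta$ of the limiting slope, and tangents on a fine grid to its left. For $k>0$, define
$$\varphi(t,s)=\frac1k\log\sum_ie^{kU_{a_i,p_i}(t,s)}+\eta(1+2s)+\frac{3\eta t}{1-r}.$$
Let $\bar p$ be the average of the $p_i$ with weights proportional to $e^{kU_{a_i,p_i}}$. Differentiation and Jensen's inequality give
$$\partial_s\varphi=\bar p/2+2\eta,\qquad \partial_t\varphi\ge H(\bar p)+3\eta/(1-r).$$

On $[0,t_1]\times[0,\infty)$, the function $f-\varphi$ is at most a constant minus $\eta s$, so it attains its maximum. Suppose it does so at a point with $t>0$, and take $p$ from (A.8) at that point. Increasing $s$ shows that $p/2\le\partial_s\varphi$, so $p\le\bar p+4\eta$. Decreasing $t$ shows that
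$$\partial_t\varphi\le H(p)\le H(\bar p)+2\eta/(1-r),$$
which is a contradiction. So the maximum is attained at $t=0$, where $f\le\varphi$. Letting $k\to\infty$ and then $\eta\to0$ gives $f\le U$.

*Step 3.* The set $\mathcal A$ is closed, and $a$ is bounded above on it. So the supremum defining $U(t_0,0)$ is attained, at some $(a^*,g)$. Since $f=U$, the number $H(g)$ is a subgradient of $f(\cdot,0)$ at $t_0$. With $a=f(0,c)-cq/2$, we also have $(a,q)\in\mathcal A$. Hence
$$a^*+cg/2\le a+cq/2,\qquad a+t_0H(q)\le a^*+t_0H(g).$$
Adding these inequalities proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Fix $\epsilon>0$, and write
$$\Psi_c(a_1,a_2)=[c(a_2-a_1)-\log(a_2/a_1)]_+,\qquad J_T=G(\lceil(1+\epsilon)T\rceil)-G(T).$$
We first show that, uniformly over problems and over $s\in[T/(2A),2AT]$,
$$\mathbf E\,\Psi_{s/T}\big(M_T^{\rm all},1-q(0,s)\big)\le K\sqrt{J_T}+o(1). \tag{A.9}$$
It suffices to take any sequence of problems with $T\to\infty$, $s/T\to c$ and $J_T\to J$, and to find a subsequence along which the left side has limit at most $K\sqrt J$.

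*Passing to a limit.* For rational $x,z\ge0$, consider $\ell(\lfloor xT\rfloor,zT)/T$ and $q(\lfloor xT\rfloor,zT)$. Add the variables $\ell(0,s)/T$, $q(0,s)$ and $M_T^{\rm all}$. By (A.5) and (A.6), this countable family is tight, so it converges jointly in law along a subsequence. Denote the limits of $\ell(\lfloor xT\rfloor,zT)/T$, $q(0,s)$ and $M_T^{\rm all}$ by $f(x,z)$, $q$ and $M$.

The following statements hold almost surely. By (A.5) and (A.6), $f$ is Lipschitz and extends to the quadrant, and the limit of $\ell(0,s)/T$ is $f(0,c)$. By (A.7), condition (A.8) holds at rational points with $z>0$. It then holds everywhere, by continuity of $f$ and compactness of $[0,r]$. Again by (A.7), $q/2$ is a subgradient of $f(0,\cdot)$ at $c$.

*Identifying the slope.* Take a rational $\eta\in(0,\epsilon/2)$. Let $\Delta_1$ and $\Delta_2$ be the slopes of the chords of $f(\cdot,0)$ on $[1,1+\eta]$ and $[1+\eta,1+2\eta]$. For $T\le t\le(1+\epsilon)T$, the martingale property gives
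$$\mathbf E\|m(t,0)-m(T,0)\|^2=G(t)-G(T)\le J_T.$$
By (A.1) and (A.2),
$$\mathbf E|1-q(t,0)-M_T^{\rm all}|\le4\sqrt{J_T}+2(\mathbf E\|C(t,0)\|^2)^{1/4}.$$
By the first bound in (A.2), the last term averages to $o(1)$ over any $\lfloor\eta T\rfloor$ consecutive values of $t$. Thus (A.5) and Fatou's lemma give
$$\mathbf E|\Delta_i+\tfrac12\log M|\le K\sqrt J,\qquad i=1,2,$$
with $K$ independent of $\eta$.

*Applying Lemma A.4.* Use the lemma with $t_0=1+\eta$. It provides $g$ such that $\Delta_1\le H(g)\le\Delta_2$ and $\Psi_c(1-g,1-q)\le2\eta H(r)$. Since $M\in[1-r,4]$,
$$\Psi_c(M,1-q)\le2\eta H(r)+K\sum_{i=1}^2|\Delta_i+\tfrac12\log M|.$$
Take expectations and let $\eta\to0$. As $\Psi$ is bounded and continuous on the relevant range, (A.9) follows.

*Returning to marginal covariances.* Lemma A.3 gives
$$\mathbf E^D\Psi_{n/T}(M_T^{\rm all},M_n^{\rm mar})\le(1-r)^{-1/2}\,\mathbf E\,\Psi_{n/T}\big(M_T^{\rm all},1-q(0,\tau)\big)+o(1).$$
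Under $\mathbf P$, the variable $\tau$ is independent of the rest, and $\tau/n\to1$ in probability. Conditioning on $\tau$ and using (A.9) proves (3.1). ∎

We will use the theorem in the following form.

**Lemma A.5.** *Every sequence of problems has a subsequence along which $G(\lfloor xT\rfloor)$ converges, for all $x>0$, to a nondecreasing function $\bar G(x)$. Let $x$ be a continuity point of $\bar G$, and let $n/T\to c\in(0,\infty)$. Then every limit in law $(M_1,M_2)$ of $(M_{\lfloor xT\rfloor}^{\rm all},M_n^{\rm mar})$ along this subsequence satisfies*
$$(c/x)(M_2-M_1)\le\log(M_2/M_1)\quad\text{almost surely}.$$

*Proof.* The first claim is Helly's selection theorem. At sample size $\lfloor xT\rfloor$, the limit superior of the right side of (3.1) is at most $\epsilon+K\{\bar G((1+2\epsilon)x)-\bar G(x)\}^{1/2}$. Let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 3.3 (i)

We may assume $\beta_i^\circ\ge0$. We work first under the unconditioned prior $\tilde\pi$. Under it, $\beta_{\sigma(i)}=e_i\beta_i^\circ$, where $\sigma$ is a uniform permutation and the $e_i$ are independent uniform signs.

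For $i\ne l$, we have $\mathbf E\,\Sigma_{\sigma(i)\sigma(l)}^2\le\operatorname{tr}\Sigma^2/(N(N-1))\le K_0/(N-1)$. Put $\gamma=\Sigma\beta$. For a fixed set of labels $I$, let $\beta^I$ be $\beta$ with the coordinates outside $\sigma(I)$ set to zero. Averaging over the signs gives
$$\mathbf E(\gamma_{\sigma(i)}-\beta_{\sigma(i)})^2\le\frac{K_0}{N-1},\qquad \mathbf E\big((\beta^I)^\top\Sigma\beta^I-\|\beta^I\|^2\big)^2\le\frac{2K_0}{N-1}. \tag{A.10}$$

Let $s\asymp T$. Let $P_b$ be the law of $Z_s$ given $b$, and let $P_{\tilde\pi}$ be its mixture over $\tilde\pi$. Put
$$\iota=\log\frac{dP_b}{dP_{\tilde\pi}}(Z_s),\qquad \Phi=\tfrac12\sum_i\min\{s(\beta_i^\circ)^2,2L\}.$$
We show that $\mathbf E|\iota-\Phi|=o(T)$. Fix a small $\eta>0$.

*Upper bound.* Let $I=\{i:s(\beta_i^\circ)^2>2L\}$ and $k=|I|\le s/(2L)=o(T)$. For each support of size $k$, take an $\eta$-net of the unit ball on that support. If $k=0$, take only the zero vector. The union $\mathcal C$ of these nets can be chosen so that
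$$\log|\mathcal C|\le k\log(eN/k)+k\log(3/\eta)=kL+o(T).$$

Let $Q$ be the uniform mixture of the laws $P_{\Sigma^{1/2}v}$, $v\in\mathcal C$. Since $\mathbf E[dQ/dP_{\tilde\pi}]=1$, we have $\mathbf E[\log(dQ/dP_{\tilde\pi})]_+\le1$. Choose $v\in\mathcal C$ within distance $\eta$ of $\beta^I$, and put $\tilde b=\Sigma^{1/2}v$. Then
$$\log(dP_b/dQ)\le\log|\mathcal C|+s\|b-\tilde b\|^2/2+(b-\tilde b)\cdot W_s.$$
Also, $\|b-\tilde b\|^2\le(\beta^{I^c})^\top\Sigma\beta^{I^c}+K\eta$. With (A.10), this gives $\mathbf E[\iota-\Phi]_+\le K\eta T+o(T)$.

*Lower bound.* Put $z=\Sigma^{1/2}Z_s/\sqrt s$. Given $\beta$, each $z_j$ is $\mathcal N(\sqrt s\gamma_j,1)$. Let
$$a_i=\min\{\sqrt s\beta_i^\circ,(1-\eta)\sqrt{2L}\},$$
and let $\psi_i$ be projection onto the interval $[-a_i-1/\eta,\,a_i+1/\eta]$. Define $F(\sigma,e,z)=\sum_ia_ie_i\psi_i(z_{\sigma(i)})$.

The expectation $\mathbf E\iota$ is the mutual information between $(\sigma,e)$ and $z$. The variational formula for relative entropy gives
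$$\mathbf E\iota\ge\mathbf EF(\sigma,e,z)-\mathbf E\log\mathbf E_{\sigma',e'}\,e^{F(\sigma',e',z)}, \tag{A.11}$$
where $(\sigma',e')$ is an independent copy of $(\sigma,e)$.

For the first term, write $e_iz_{\sigma(i)}=\sqrt s\beta_i^\circ+\zeta_i$. The variable $\zeta_i$ is symmetric, and (A.10) gives $\mathbf E\zeta_i^2\le2$ for large $T$. Since $\psi_i$ is odd and nondecreasing,
$$\mathbf E\psi_i(e_iz_{\sigma(i)})\ge\mathbf E[\psi_i(a_i+\zeta_i)-\psi_i(\zeta_i)]\ge a_i\mathbf P(|\zeta_i|\le1/\eta)\ge a_i(1-2\eta^2).$$
Hence $\mathbf EF\ge(1-2\eta^2)\sum_ia_i^2$.

For the second term, averaging over $e'$ produces the factors $\cosh(a_i\psi_i(z_{\sigma'(i)}))$. Each is positive and nondecreasing in $|z_{\sigma'(i)}|$. A uniform permutation of fixed numbers is negatively associated. Consequently, the mean of a product of positive nondecreasing functions of distinct coordinates is at most the product of their means (Joag-Dev and Proschan, 1983). With Jensen's inequality, the subtracted term in (A.11) is at most
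$$\sum_i\log\Big\{\frac1N\sum_j\mathbf E\cosh(a_i\psi_i(z_j))\Big\}.$$

Condition on $\beta$. If $\sqrt s|\gamma_j|\le\eta$, the expected hyperbolic cosine is at most $e^{a_i^2(1+\eta^2)/2}$. Since $\|\gamma\|\le K_0$, the other indices form a fraction at most $K\eta^{-2}e^{-L}$ of all indices. For them, use $\cosh x\le1+x^2e^x$ with $x=a_i(a_i+1/\eta)$. The expression in braces is therefore at most
$$e^{a_i^2(1+\eta^2)/2}\Big\{1+a_i^2\,K\eta^{-2}(a_i+1/\eta)^2e^{-L+a_i^2/2+a_i/\eta}\Big\}.$$
As $a_i^2/2\le(1-\eta)^2L$, the second factor is $1+o(1)a_i^2$, uniformly in $i$. Thus
$$\mathbf E\iota\ge\tfrac12(1-5\eta^2-o(1))\sum_ia_i^2\ge(1-5\eta^2-o(1))(1-\eta)^2\,\Phi.$$
Since $\Phi=O(T)$ and $\eta$ is arbitrary, the two bounds give $\mathbf E|\iota-\Phi|=o(T)$.

*Conclusion.* Let $\tilde\ell$ denote $\ell(0,s)$ computed with the prior $\tilde\pi$. Then $\tilde\ell=s\|b\|^2/2+b\cdot W_s-\iota$. By (A.10),
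$$\tilde\ell=\tfrac12\int_0^sV(v)\,dv+o_p(T).$$
This remains true under $\pi$, because the conditioning event has probability tending to one. Under $\pi$, the variable $e^{\tilde\ell-\ell(0,s)}$ has mean one and is bounded below by that probability. So $\ell(0,s)=\tilde\ell+O_p(1)$.

Apply the second line of (A.7) with $t=0$ and $s'=(1\pm\epsilon/2)s$. As $V$ is nondecreasing,
$$V((1-\epsilon/2)s)-o_p(1)\le q(0,s)\le V((1+\epsilon/2)s)+o_p(1).$$
This holds for every deterministic sequence $s\asymp T$, and hence at the independent time $\tau$. Lemma A.3 and $\tau/n\to1$ complete the proof. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Use Assumption 2 with $\Sigma=I$ and $N=T^2$.

If $a_1=a_2$, let $\beta^\circ=(\sqrt{1-a_1},0,\dots,0)$. Theorem 3.3 (i) gives $M_n^{\rm mar}\to a_1$ whenever $n/T$ has a finite positive limit. Since $M_T^{\rm all}\ge a_1$ and $\mathbf EM_T^{\rm all}\le\mathbf EM_T^{\rm mar}$, also $M_T^{\rm all}\to a_1$.

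Next suppose that the inequality in the theorem is strict. Let $\underline a<\bar a$ be the two values $a_1,a_2$ in increasing order, and put $\Lambda_0=\Lambda(\underline a,\bar a)$. Then $c<1/\Lambda_0$ if $a_1<a_2$, and $c>1/\Lambda_0$ if $a_1>a_2$. Choose $c_0$ strictly between $c$ and $1/\Lambda_0$.

Let $\beta^\circ$ have one entry $\sqrt{1-\bar a}$, then $k$ entries $\sqrt{(\bar a-\underline a)/k}$, and zeros elsewhere, where
$$k=\lceil c_0T(\bar a-\underline a)/(2L)\rceil.$$
By Theorem 3.3 (i), $M_{\lfloor c'T\rfloor}^{\rm mar}$ tends to $\bar a$ if $c'<c_0$, and to $\underline a$ if $c'>c_0$.

Take a subsequence and a continuity point $x$ as in Lemma A.5. Let $M$ be a limit in law of $M_{\lfloor xT\rfloor}^{\rm all}$. By (A.1), $M\ge\underline a$. Applying the lemma with ratios $c'$ gives three almost sure statements:

- Letting $c'\downarrow0$ gives $M\le\bar a$.
- Letting $c'\uparrow c_0$ gives $M=\bar a$ or $c_0\Lambda(M,\bar a)\le x$.
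- Letting $c'\downarrow c_0$ gives $M=\underline a$ or $c_0\Lambda(\underline a,M)\ge x$.

Now $\Lambda(\underline a,M)\le\Lambda_0\le\Lambda(M,\bar a)$. So $M=\bar a$ if $x<c_0\Lambda_0$, and $M=\underline a$ if $x>c_0\Lambda_0$. It follows that $\bar G$ is a step function whose only jump is at $c_0\Lambda_0\ne1$. We may therefore take $x=1$. By the choice of $c_0$, we obtain $M_T^{\rm all}\to a_1$ and $M_{\lfloor cT\rfloor}^{\rm mar}\to a_2$. Every subsequence has a further subsequence with these limits, so they hold along the whole sequence.

In the remaining case, equality holds and $a_1\ne a_2$. Moving $a_2$ slightly towards $a_1$ makes the inequality strict, and a diagonal sequence gives the result. ∎

*Proof of Corollary 3.1.* We first note that, for $g\le r$ and $q\in[0,r]$,
$$c(g-q)\le\log\frac{1-q}{1-g}\quad\Longrightarrow\quad q\ge\theta(c,r)\,g. \tag{A.12}$$
Indeed, write $\theta=\theta(c,r)$ and suppose that $q<\theta g$. Then $\theta>0$, $q<g$ and $q<\theta r$. The hypothesis gives
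$$1\ge c\Lambda(1-g,1-q)>c\Lambda(1-r,1-\theta r)\ge1,$$
which is impossible.

Take any sequence of problems, a subsequence as in Lemma A.5, and a continuity point $x>1$. Let $(1-g,1-q)$ be a limit in law of $(M_{\lfloor xT\rfloor}^{\rm all},M_n^{\rm mar})$. By (A.1), $g\le r$. By Lemma A.3, $q\in[0,r]$. Lemma A.5 and (A.12) give $q\ge\theta(c/x,r)g$ almost surely.

The errors are bounded, and $G(\lfloor xT\rfloor)\ge G(T)$. Taking expectations gives, along the subsequence,
$$G^{\rm mar}(n)\ge\theta(c/x,r)\,G(T)-o(1).$$
Let $x\downarrow1$ through continuity points. Since the sequence of problems was arbitrary, the bound is uniform. For sharpness, apply Theorem 3.2 with $(a_1,a_2)=(1-r,\,1-\theta(c,r)r)$. ∎

### A.6 Proof of Theorem 3.3 (ii) and (iii)

Write $L_n=\log(N/n)=L+O(1)$ and $\delta=\delta_n$. Note that $\delta\to0$.

Projecting out the constant and the official variables leaves $\nu=n-d-1$ independent copies of $(y,u)$. The t-statistic of a simple regression is unchanged when its two variables are exchanged. Regressing $u_j$ on $y$ therefore gives
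$$t_j=\frac{\chi\gamma_j(1-\gamma_j^2)^{-1/2}+\xi_j}{s_j}. \tag{A.13}$$
Given $\beta$, we have $\chi^2\sim\chi_\nu^2$, $\xi_j\sim\mathcal N(0,1)$ and $(\nu-1)s_j^2\sim\chi_{\nu-1}^2$. Also $\gamma_j^2\le r$. Chi-square tail bounds and a union bound give
$$\max_j|s_j-1|=O_p\big(\sqrt{n^{-1}\log N}\big)=o_p(\delta).$$

*The selected series contain a good predictor.* Let $I=\{i:(1-\epsilon)n(\beta_i^\circ)^2>2L\}$. By (A.10), $\sqrt n(\gamma_{\sigma(i)}-\beta_{\sigma(i)})\to0$ in mean square, uniformly in $i$. By (A.13), $\mathbf P(\sigma(i)\notin\hat S)\to0$, uniformly over $i\in I$.

Let $\tilde\beta$ be $\beta^I$ restricted to $\hat S$. Then $\mathbf E\|\tilde\beta-\beta^I\|^2\to0$. The official nowcast plus $\tilde\beta^\top u$ is a linear function of $(1,o,x_{\hat S})$. By (A.10), its error is
$$1-\beta^\top\Sigma\beta+(\beta-\tilde\beta)^\top\Sigma(\beta-\tilde\beta)=1-V((1-\epsilon)n)+o_p(1). \tag{A.14}$$

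*The selected set lies in a small family.* Condition on $\beta$. The set $B=\{j:n\gamma_j^2>\sqrt{L_n}\}$ has size $o(n)$, because $\|\gamma\|\le K_0$. Since $L_n^{-1/4}=o(\delta)$, equation (A.13) shows that, with probability tending to one, every $j\in\hat S\setminus B$ satisfies
$$\xi_j^2>2(1+\delta/2)L_n.$$
The expected number of indices satisfying this inequality is at most $2ne^{-\delta L_n/2}$. Put $k=ne^{-\delta L_n/4}$. By Markov's inequality, with probability tending to one, $\hat S$ belongs to
$$\mathcal S=\{S:|S\setminus B|\le k\}.$$
This family depends only on $\beta$, and its members have size $o(n)$. Since $\delta L_n\ge L_n^{4/5}$,
$$\log|\mathcal S|\le|B|\log2+k\log(eN/k)=o(n).$$

*In-sample and OOS errors agree.* Consider an $n\times p$ standard Gaussian matrix with $p\le n$. With probability at least $1-2e^{-v^2/2}$, all its singular values are within $\sqrt p+v$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). By Gaussian concentration, its vector of column means has norm at most $(\sqrt p+v)/\sqrt n$ with probability at least $1-e^{-v^2/2}$.

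Apply these bounds to the centered and whitened vector $(Y,o,x_S)$, with $v=\eta\sqrt n$ for an arbitrarily small fixed $\eta$. A union bound over $\mathcal S$ shows that the ratio of in-sample to OOS error tends to one in probability, uniformly over all linear predictors based on $(1,o,x_{\hat S})$.

Also $\operatorname{tr}P_\alpha\le|\hat S|+d+1=o_p(n)$. Therefore, with $\hat\alpha$ the selected penalty,
$$M_n^{\rm R}=(1+o_p(1))\,\mathrm{GCV}(\hat\alpha)\le(1+o_p(1))\,\mathrm{GCV}(0).$$
Least squares minimizes the in-sample error, so the right side is at most $1+o_p(1)$ times (A.14). This proves (ii).

*Proof of (iii).* Let $\epsilon<1/2$ and $n_1=\lfloor(1-2\epsilon)n\rfloor$. Then $(1+\epsilon)n_1\le(1-\epsilon)n$. Part (i), boundedness of the errors, and Corollary 3.1 give
$$V((1-\epsilon)n)\ge G^{\rm mar}(n_1)-o(1)\ge\theta((1-2\epsilon)c,r)\,G(T)-o(1).$$
Combine this with (ii) and let $\epsilon\to0$.

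For sharpness, suppose first that $\theta(c,r)<\theta_1<1$. Take the example of Section A.5 with $(a_1,a_2)=(1-r,1-\theta_1r)$. In it, $G(T)\to r$ and $c<c_0$. By (A.13), each of the small nonzero coefficients has $|t_j|=(1+o_p(1))\sqrt{2Lc/c_0}$, so it is selected with probability tending to zero. Since $\Sigma=I$,
$$1-M_n^{\rm R}\le\sum_{j\in\hat S}\beta_j^2\le\theta_1r+o_p(1).$$
As $\theta_1$ can be arbitrarily close to $\theta(c,r)$, no larger constant is valid. If $\theta(c,r)=1$, use the example with $a_1=a_2=1-r$. There $G(T)\to r$, and no gain exceeds $r$. ∎

## References

Bai, J. and Ng, S. (2008). Forecasting economic time series using targeted predictors. *Journal of Econometrics* 146, 304–317.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 5451–5460.

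Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* 111, 1266–1277.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5, 1161–1189.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70, 849–911.

Ferrara, L. and Simoni, A. (2020). When are Google data useful to nowcast GDP? An approach via preselection and shrinkage. arXiv preprint, July 2020.

Genovese, C., Jin, J. and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080.

Hopf, E. (1965). Generalized solutions of non-linear equations of first order. *Journal of Mathematics and Mechanics* 14, 951–973.

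Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Transactions on Information Theory* 60, 919–942.

Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Transactions on Information Theory* 15, 350–361.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue* 4, 453–484.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* 65, 2252–2283.

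Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Truong, L. V. (2021). Fundamental limits and algorithms for sparse linear regression with sublinear sparsity. arXiv:2101.11156.
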